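# ON HERMAN RINGS OF SOME NEWTON-TYPE METHODS FOR POLYNOMIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Newton's method for a complex polynomial never has a Herman ring. We prove that the two-step Newton-type method (NTM), also called Traub's method, can have one. Any finite list of Diophantine rotation numbers and periods at least four is realized by cycles of Herman rings, for some polynomial with simple zeros in every sufficiently large degree. The same holds for the frozen-derivative methods with more steps, for König's methods of order at least three, including Halley's, and for every Chebyshev–Halley method other than Chebyshev's own, which is left open.

2020 *Mathematics Subject Classification.* 65H04, 37F10, 37F50, 30E10.

*Key words and phrases.* Newton-type method, Traub's method, Halley's method, Herman ring, Runge approximation.

## 1. INTRODUCTION

This study is about the starting points from which an iterative method fails to solve the equation

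$$f(z)=0, \tag{1.1}$$

where $f$ is a complex polynomial. Newton's method (NM) iterates the map

$$N_f(z)=z-\frac{f(z)}{f'(z)}. \tag{1.2}$$

The cubically convergent Newton-type method (NTM) of Traub [17] uses each derivative twice. It iterates

$$T_f(z)=N_f(z)-\frac{f(N_f(z))}{f'(z)}. \tag{1.3}$$

Argyros and Hilout [1] gave a ball of convergence for (NTM) in Banach spaces, under Hölder and center-Hölder conditions. In their examples it is smaller than the ball for (NM). This leaves open whether the second step only shrinks the safe region, or also creates new ways to fail.

For polynomials the question has an exact form, because the iteration maps are rational. Every component of the Fatou set is eventually periodic. A periodic component is an attracting basin, a parabolic basin, a Siegel disc or a Herman ring [12, §16]. A *Herman ring* of period $k$ and rotation number $\theta$ is a component of exact period $k$ on which the $k$-th iterate is conformally conjugate to the irrational rotation $z\mapsto e^{2\pi i\theta}z$ of an annulus. An orbit that starts there winds densely around $k$ closed curves and never approaches a zero.

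The first three types occur for (NM), through the copies of the quadratic family found in [8]. Shishikura [16] proved that the Julia set of (NM) is connected, so the fourth type does not occur.

For higher-order methods the fourth type has remained undecided. Disconnected Julia sets are known for König's methods [11] and in the Chebyshev–Halley family [4]. For (NTM), the immediate basins of the zeros have been shown to be simply connected and unbounded in special families [5], [6]. The recent survey [7] records that no root-finding method was known to possess a Herman ring.

We show that (NTM) has Herman rings. In Theorem 2.5 we prescribe any finite number of cycles, with Diophantine rotation numbers and periods at least four. They occur for some polynomial with simple zeros in each sufficiently large degree.

Several ideas in the proof are borrowed. Herman [10] obtained rings by linearizing circle diffeomorphisms. Cycles of rings that are turned inside out appear in Shishikura [15]. Prescribing dynamics by Runge approximation goes back to Eremenko and Lyubich [9]. The persistence of a rotation after correcting one complex parameter is due to Arnold [2] and Risler [14]. The new ingredient is Lemma 2.2: one step of (NTM) can turn a closed curve inside out, so that its image bounds a region where $f$ is still free to be chosen.

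Section 2 contains the analysis of (NTM). Section 3 applies it to other methods.

## 2. ANALYSIS OF THE ROTATION DOMAINS OF (NTM)

We first fix some terms. An *analytic disc* is a bounded Jordan domain with real-analytic boundary. A *Runge set* is a finite union of pairwise disjoint, bounded, simply connected domains. By Runge's theorem, a function holomorphic on a Runge set is a locally uniform limit of polynomials. A real number $\theta$ is *Diophantine* if $|e^{2\pi ij\theta}-1|\ge c_0|j|^{-\tau}$ for some $c_0,\tau>0$ and all integers $j\ne0$. We write $S$ for the unit circle.

We also use (1.3) for functions holomorphic on a Runge set $W$. Then $T_f$ is *regular* at $z$ if $z\in W$, $f'(z)\neq0$ and $N_f(z)\in W$. Regularity on a compact set persists under small perturbations of $f$, and there $T_f$ depends holomorphically on $f$.

An *inverter* consists of a bounded simply connected domain $V$, a holomorphic function $f$ on $V$ with no multiple zeros, and analytic discs $\Omega,\Lambda$, such that:

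- $\overline\Omega\subset V$ and $\overline\Lambda\cap\overline V=\emptyset$;
- $T_f$ is regular on $\partial\Omega$ and maps it diffeomorphically onto $\partial\Lambda$, reversing orientation.

We build an inverter from the following example, in which the image curve still surrounds the points where $f$ is evaluated.

**Lemma 2.1.** *Let $f_0(z)=e^{z^2/4}$ and $E=\{x+iy: x^2+y^2/9\le1\}$. Then $N_{f_0}(S)=\partial E$. The map $T_{f_0}$ sends $S$ diffeomorphically, reversing orientation, onto a Jordan curve that has $E$ in its inside. This curve meets the real axis only at $T_{f_0}(1)=-3$ and $T_{f_0}(-1)=3$, and does so transversally.*

*Proof.* We have

$$N_{f_0}(z)=z-\frac2z,\qquad T_{f_0}(z)=z-\frac2z\left(1+e^{z^{-2}-1}\right).$$

Put $u=e^{it}$, $\rho=e^{u^2-1}$, $r=|\rho|=e^{-2\sin^2t}$ and $\sigma=t+\sin2t$. Then $-N_{f_0}(\bar u)=\cos t+3i\sin t$, and

$$-T_{f_0}(\bar u)=\cos t+3i\sin t+2u\rho=:X(t)+iY(t),\qquad u\rho=re^{i\sigma}.$$

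An outer normal to $E$ at $\cos t+3i\sin t$ is $2u+\bar u$. Its scalar product with $u\rho$ is $\operatorname{Re}(\rho(2+u^2))$. This is positive, since $|\arg\rho|\le1$, $|\arg(2+u^2)|\le\pi/6$ and $1+\pi/6<\pi/2$. As $E$ is convex and symmetric, the curve misses $E$.

For $0<t\le\pi/2$ we have $0<\sigma\le\pi/3+\sqrt3/2<2$, so $Y(t)>0$. We claim that the quantity

$$-X'(t)=\sin t+2r\operatorname{Im}\left(e^{i\sigma}(1+2u^2)\right) \tag{2.1}$$

is also positive there.

The argument of $1+2u^2$ has the increasing derivative $1+3/(5+4\cos2t)$. It equals $0$ at $t=0$ and $\pi/2$ at $t=\pi/3$, so it is at most $3t/2$ in between. For $0<t\le0.85$, the argument of $e^{i\sigma}(1+2u^2)$ therefore lies in $(0,\,5t/2+1]\subset(0,\pi)$, and (2.1) is positive.

For $0.85\le t\le\pi/2$ we have $\sin t>3/4$, $r<e^{-9/8}<1/3$ and $\pi/2\le\sigma<2$. Hence $\sin\sigma>0.9$, and

$$-X'(t)>\tfrac34-\tfrac23(2-0.9)>0.$$

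The symmetry $t\mapsto\pi-t$ now gives $X'<0$ and $Y>0$ on $(0,\pi)$. Moreover $X$ is even, $Y$ is odd, $X(0)=-X(\pi)=3$ and $Y'(0)=-Y'(\pi)=9$. So $X+iY$ is a regular Jordan curve running counterclockwise around $0$, hence around $E$. The point $\bar u$ runs clockwise. □

**Lemma 2.2.** *(NTM) has an inverter.*

*Proof.* Choose $0<\delta<1/2$ such that $(1+\delta)E$ lies inside $T_{f_0}(S)$, and let $V$ be its interior. Choose $c\in(1,1+\delta)$ with $N_{f_0}(c)<-1/2$ and $T_{f_0}(c)<-2$. Since $e^{(c^2-1)/4}>(c+1)/2$, the inequality

$$y_1-(c-y_1)\frac{f_0(y_1)}{f_0(c)}>-3 \tag{2.2}$$

holds at $y_1=-1$. Fix $y_1\in(-1-\delta,-1)$ for which it still holds. We use the entire functions

$$f_1(z)=f_0(z)-n^{-2}e^{n(z-c)},\qquad f(z)=f_1(z)+e^{-\nu(z-y_1)}, \tag{2.3}$$

taking first $n$ and then $\nu$ large.

Both are real on the real axis, and as close as we wish to $f_0$ near $E$. So their maps (1.3) send $S$ diffeomorphically, reversing orientation, onto Jordan curves that surround $\overline V$ and meet the real axis only at the images of $\pm1$. Their Newton maps send $S$ into $V$. Both functions are positive, with negative derivative, on $[-2,-1/2]$.

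*Step 1. The first exponential creates a fold.* For large $n$, the ratio $e^{n(x-c)}/f_0''(x)$ has positive derivative on $[1,2]$. Thus $f_1''$ has exactly one zero $x_0$ there. This zero is simple, and $f_1''$ is positive before it and negative after it. Let $x_1>x_0$ be the first zero of $f_1'$ in $[1,2]$.

As $n\to\infty$, both $x_0$ and $x_1$ tend to $c$. Also $f_1-f_0=O(1/n)$ on $[1,x_1]$, and $f_1'(x_0)\to f_0'(c)$. In particular, for large $n$,

$$N_{f_1}(x_0)<-1/2,\qquad T_{f_1}(x_0)<-2.$$

For any function $g$, differentiation gives

$$N_g'=\frac{gg''}{(g')^2},\qquad T_g'=N_g'\left(1-\frac{g'(N_g)}{g'}+\frac{g(N_g)}{g}\right). \tag{2.4}$$

Hence $N_{f_1}$ increases on $[1,x_0]$ and decreases to $-\infty$ on $[x_0,x_1)$. Let $b\in(x_0,x_1)$ satisfy $N_{f_1}(b)=y_1$, and put $t_1=T_{f_1}(b)$. As $n\to\infty$, the number $t_1$ tends to the left side of (2.2). For $g=f_1$, the bracket in (2.4) is positive on $[1,b]$. We can therefore fix $n$ so that $b\in V$ and

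$$T_{f_1}(1)<t_1<T_{f_1}(x_0)<-2.$$

*Step 2. The second exponential gives an inverse branch on $\overline V$.* Fix $t_2\in(T_{f_1}(1),t_1)$. Let $G$ be the union of $\overline V$, the square $t_2+[-h,h]+i[-h,h]$, and the segment $[t_2,-1]-ih$. For small $h>0$, the set $G$ lies inside $T_{f_1}(S)$ and misses the ray $t_1+i[0,\infty)$, and $-1-ih\in V$.

As $\nu\to\infty$, we have $f\to f_1$ locally uniformly in $\operatorname{Re}z>y_1$. Since $N_{f_1}'(b)\ne0$, for bounded $w$ and large $\nu$ there is a unique $z_\nu(w)$ near $b$ with $N_f(z_\nu(w))=y_1-w/\nu$. Then

$$T_f(z_\nu(w))\longrightarrow t_1-\frac{e^w}{f_1'(b)} \tag{2.5}$$

locally uniformly in $w\in\mathbb C$. The limit maps the strip $-\pi/2<\operatorname{Im}w<3\pi/2$ conformally onto the complement of the above ray.

By Rouché's theorem, $T_f$ has a holomorphic inverse branch $Z$ near $G$ when $\nu$ is large. Moreover $Z\to b$ and $N_f\circ Z\to y_1$ uniformly on $G$. By symmetry, $b'=Z(t_2)$ is real.

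Fix $\nu$ large, and write $T=T_f$ and $\Gamma=T(S)$. Then $G$ lies inside $\Gamma$. The sets $[1,b']$ and $Z(G)$, and their images under $N_f$, lie in $V$. For $g=f$, the bracket in (2.4) is positive on $[1,b']$, so $T'$ has a single, simple zero there. Thus $T$ increases from $T(1)$ to a maximum $t_0<-2$, and then decreases to $t_2>T(1)$.

*Step 3. Opening the fold.* Write $T=t_0-\psi^2$ near $[1,b']$, where $\psi$ is real analytic and $\psi'>0$ on this interval. Then $\psi$ is univalent in a complex neighborhood of the interval.

For small $\varepsilon>0$, the curve $s\mapsto\psi^{-1}(s+i\varepsilon)$ crosses $S$ once, near $1$. Let $J$ be its part from this crossing to the parameter $s=\psi(b')$. On $J$ the map $T$ is injective and $T'\ne0$, because $T(J)$ is an arc of the parabola $t_0-(s+i\varepsilon)^2$.

This arc misses $\overline V$. Apart from its initial point, it lies inside $\Gamma$. Near $z=1$ this follows from the local univalence of $T$. Elsewhere it follows because $T((1,b'])\subset(T(1),t_0]$ lies inside $\Gamma$.

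The terminal point $e$ of $T(J)$ is its unique lowest point and is close to $t_2$. So $Z(e)$ is the terminal point of $J$. Continue from $e$ vertically down to height $-h$, and then to the right until $\overline V$ is first met. This path $\beta$ lies in $G$.

Now $T(J)\cup\beta$ is a simple arc joining $\Gamma$ to $\partial V$ through the annulus between them. Consequently $T$ is injective, with nonzero derivative, on the compact set

$$\Sigma=S\cup J\cup Z(\beta\cup\overline V).$$

It is therefore univalent on an open neighborhood $O$ of $\Sigma$. We may assume that $0\notin O$ and $O\cup N_f(O)\subset V$.

*Step 4. The two discs.* Cutting the annulus along $T(J)\cup\beta$ leaves a simply connected domain $\Lambda_0$ with $\partial\Lambda_0\subset T(\Sigma)$. Let $\Lambda$ be the image of $\{|w|<r\}$ under a Riemann map onto $\Lambda_0$, with $r<1$ so close to $1$ that $\Lambda_0\setminus\Lambda\subset T(O)$. Let $\Omega$ be the inside of the analytic Jordan curve $(T|_O)^{-1}(\partial\Lambda)$. Then $\overline\Omega\subset V$ and $\overline\Lambda\cap\overline V=\emptyset$.

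The counterclockwise curves $\partial\Lambda$ and $\Gamma$ have the same winding number about every point outside $T(O)$, so they are homologous in $T(O)$. Their preimages are homologous in $O$. The preimage of $\Gamma$ is the clockwise unit circle, so the preimage of $\partial\Lambda$ has winding number $-1$ about $0$. Hence $T:\partial\Omega\to\partial\Lambda$ reverses orientation.

Finally, add to $f$ a small constant that makes all its zeros simple, and replace $\Lambda$ by the inside of the new image of $\partial\Omega$. The other properties persist. □

On a disc where $f$ is free, (NTM) can be made to do anything.

**Lemma 2.3.** *Let $\Lambda$ be an analytic disc, and let $g_\lambda(z)$ be holomorphic in $(z,\lambda)$ near $\overline\Lambda\times\{0\}$. Then there are a Runge set $W$ and zero-free functions $f_\lambda$, holomorphic in $z\in W$ and small $\lambda$, such that $T_{f_\lambda}$ is regular and equal to $g_\lambda$ near $\overline\Lambda$. One component of $W$ is an arbitrarily small neighborhood of $\overline\Lambda$, and the rest of $W$ is arbitrarily far away.*

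*Proof.* Take a slightly larger analytic disc $U$ and a large $a>0$. Let $W=U\cup(U+a)$, and for $z\in U$ put

$$f_\lambda(z)=e^{-z/a},\qquad f_\lambda(z+a)=e^{-z/a}\,\frac{g_\lambda(z)-z-a}{a}.$$

Then $N_{f_\lambda}(z)=z+a$ and $T_{f_\lambda}(z)=g_\lambda(z)$. □

The next lemma is known [2], [14]. We include a proof, by the quadratic scheme of [13], to have the exact form that we need. For a $1$-periodic holomorphic function $v$, let $\|v\|_s$ be the supremum of $|v|$ on $|\operatorname{Im}\zeta|<s$, and let $[v]=\int_0^1v(\zeta)\,d\zeta$.

**Lemma 2.4.** *Let $\theta$ be Diophantine and $0<s\le1$. There is a constant $C$ with the following property. For every $1$-periodic holomorphic $\varphi$ with $\|\varphi\|_s$ sufficiently small, there are $\ell(\varphi)\in\mathbb C$ and a $1$-periodic holomorphic $u$ such that*

$$u(\zeta+\theta)=u(\zeta)+\varphi(\zeta+u(\zeta))+\ell(\varphi),\qquad \|u\|_{s/4}+\|u'\|_{s/4}\le C\|\varphi\|_s. \tag{2.6}$$

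*The number $\ell(\varphi)$ depends holomorphically on $\varphi$, and $\ell(\varphi)=-[\varphi]+O(\|\varphi\|_s^2)$.*

*Proof.* Write $v^+(\zeta)=v(\zeta+\theta)$. If $[v]=0$, Fourier series give a solution of $w^+-w=v$ with $[w]=0$ and

$$\|w\|_{r-\eta}\le C_1\eta^{-\tau-1}\|v\|_r\qquad(0<\eta<r\le1). \tag{2.7}$$

Put $s_j=(1+2^{-j})s/4$, $u_0=0$ and $\ell_0=0$. Given $u_j$ and $\ell_j$, set

$$E_j=u_j-u_j^++\varphi(\mathrm{id}+u_j)+\ell_j,\qquad a=1+u_j',\qquad \mu=-\frac{[E_j/a^+]}{[1/a^+]}.$$

Solve $w^+-w=(E_j+\mu)/a^+$,and put $u_{j+1}=u_j+aw$ and $\ell_{j+1}=\ell_j+\mu$.

Suppose that $\|u_j\|_{s_j}\le s/8$ and $\|u_j'\|_{s_j}\le1/4$, so that $|[1/a^+]|\ge2/3$. Since $E_j'=a-a^++\varphi'(\mathrm{id}+u_j)a$, Taylor's formula gives

$$E_{j+1}=E_j'w+O(|aw|^2).$$

Let $e_j=\|E_j\|_{s_j}$. By (2.7) and Cauchy's estimates, there is $B=B(\theta,s)>1$ such that

$$|\mu|+\|aw\|_{s_{j+1}}+\|(aw)'\|_{s_{j+1}}\le B^{j+1}e_j,\qquad e_{j+1}\le B^{j+1}e_j^2.$$

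The second bound is valid when $B^{j+1}e_j\le s/8$.

For small $\|\varphi\|_s$, induction gives $B^{j+2}e_j\le(B^2\|\varphi\|_s)^{2^j}$ and preserves the bounds that we supposed. So the scheme converges uniformly in $\varphi$ to a solution of (2.6). Each step is holomorphic in $\varphi$, hence so is the limit. Taking means in (2.6) gives the last assertion. □

We can now prove the main result.

**Theorem 2.5.** *Let $\theta_1,\dots,\theta_q$ be Diophantine numbers, and let $k_1,\dots,k_q\ge4$ be integers. There is $d_0$ such that, for every $d\ge d_0$, some complex polynomial $p$ of degree $d$ with simple zeros has the following property: $T_p$ has $q$ distinct cycles of Herman rings, with periods $k_i$ and rotation numbers $\theta_i$.*

*Moreover, the set of such $p$ contains a complex submanifold of codimension $q$ in the space of polynomials of degree $d$.*

*Proof.* We use the Herman–Yoccoz theorem [10], [18]: an orientation-preserving real-analytic circle diffeomorphism with Diophantine rotation number is real-analytically conjugate to the corresponding rotation.

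*Step 1. A model.* Consider one pair $(\theta,k)$. Take two translates $(V_i,\Omega_i,\Lambda_i)$, $i=1,2$, of an inverter, and $k-4$ round discs $\Lambda_3,\dots,\Lambda_{k-2}$. Place the two translates and these discs far apart from one another. Form the cycle of $k$ curves

$$\partial\Omega_1\to\partial\Lambda_1\to\partial\Omega_2\to\partial\Lambda_2\to\cdots\to\partial\Lambda_{k-2}\to\partial\Omega_1. \tag{2.8}$$

The arrows leaving $\partial\Omega_1$ and $\partial\Omega_2$ are the maps of the inverters. The arrow leaving $\partial\Lambda_j$ is a conformal map of $\Lambda_j$ onto the next disc, which extends univalently past the boundary. Exactly two arrows reverse orientation. So the return map is an orientation-preserving analytic diffeomorphism of $\partial\Omega_1$.

Let $\chi$ be a Riemann map onto $\Omega_1$, and follow the last arrow by $z\mapsto\chi(e^{2\pi i\omega}\chi^{-1}(z))$. The rotation number of a lift of the return map is continuous in $\omega\in\mathbb R$ and increases by $1$ when $\omega$ does. Hence it equals $\theta$ at some $\omega_0$.

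By the Herman–Yoccoz theorem, there is a conformal coordinate $\zeta\in\mathbb C/\mathbb Z$ near $\partial\Omega_1$, real on that curve, in which the return map is $\zeta+\theta$. For $\omega=\omega_0+\lambda$, with $\lambda$ small and complex, the return map becomes $\zeta+\theta+\varphi_\lambda(\zeta)$. On the real axis, $\partial_\lambda\varphi_\lambda|_{\lambda=0}$ is real and nowhere zero. By Lemma 2.4,

$$\ell(\varphi_0)=0,\qquad \frac{d}{d\lambda}\ell(\varphi_\lambda)\Big|_{\lambda=0}\ne0. \tag{2.9}$$

Make this construction for each pair $(\theta_i,k_i)$, in distant parts of the plane. From now on $\lambda=(\lambda_1,\dots,\lambda_q)$.

*Step 2. Passing to polynomials.* Apply Lemma 2.3 on each disc $\Lambda_j$, and use the function of the inverter on each $V_i$. These domains can be kept disjoint. We obtain one Runge set $W$ and a holomorphic family $f_\lambda$ on it, without multiple zeros, such that $T_{f_\lambda}$ equals the model map near every curve.

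Choose thin closed collars around the curves, so that they remain pairwise disjoint when their insides are filled in. Choose $s>0$ and a small closed polydisc $\Delta$ about $0$ with the following property. For $\lambda\in\Delta$, each annulus $|\operatorname{Im}\zeta|\le s$ travels once around its cycle through the interiors of the collars, and the functions $\varphi_{\lambda_i}$ are small enough for Lemma 2.4.

Let $K\subset W$ be a compact set with connected complement whose interior contains all points at which $f_\lambda$ is evaluated in a step starting from a collar.

Suppose that a polynomial $p$ is close on $K$ to some $f_\lambda$ with $\lambda\in\Delta$. Then its return maps $T_p^{k_i}$ have the form $\zeta+\theta_i+\varphi_p^{(i)}(\zeta)$, and we may define

$$\mathcal L(p)=\left(\ell(\varphi_p^{(1)}),\dots,\ell(\varphi_p^{(q)})\right),$$

using the functional $\ell$ for $\theta_i$ in the $i$-th place. The map $\mathcal L$ is holomorphic, and locally bounded for the supremum norm on $K$. By Cauchy's estimate, its differential is bounded for that norm.

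Expand $f_\lambda$ in powers of $\lambda$, truncate, and apply Runge's theorem to each coefficient. This gives polynomials $p_\lambda$, holomorphic in $\lambda$, that are arbitrarily close to $f_\lambda$ near $K$, uniformly on $\Delta$.

By (2.9), the map $\lambda\mapsto(\ell(\varphi_{\lambda_i}))_i$ has a zero at $0$ with invertible derivative. Such a zero persists under small holomorphic perturbations. Hence some $P=p_\lambda$ satisfies $\mathcal L(P)=0$, with $d\mathcal L_P$ surjective. If the approximation is close enough, $P$ has no multiple zero in $K$.

*Step 3. The degree and the zeros.* Choose $d_1\ge\deg P$ such that $d\mathcal L_P$ has a linear right inverse $\pi$ with values in the polynomials of degree at most $d_1$. Put $R^\sharp=R-\pi(d\mathcal L_PR)$ for every polynomial $R$.

By Runge's theorem, there is a polynomial $R$ close to $0$ on $K$ and close to $1$ at each multiple zero of $P$. Then $R^\sharp$ does not vanish at these zeros. Let $d>\max(d_1,\deg R)$. For small $\eta\neq0$, the polynomial $Q=(R+\eta z^d)^\sharp$ has degree $d$, does not vanish at these zeros, and lies in the kernel of $d\mathcal L_P$.

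Among the polynomials of degree at most $d$, the set $\{\mathcal L=0\}$ is a submanifold of codimension $q$ near $P$. It contains a curve $P+tQ_t$ with $Q_t\to Q$ as $t\to0$.

We claim that $P+tQ_t$ has simple zeros for small $t\ne0$. Otherwise, along a sequence $t\to0$, there are multiple zeros $z_t$ tending either to a multiple zero of $P$ or to $\infty$. In both cases $Q_t(z_t)\ne0$ eventually, so

$$\frac{P'(z_t)}{P(z_t)}=\frac{Q_t'(z_t)}{Q_t(z_t)}.$$

In the first case, the left side tends to $\infty$ and the right side stays bounded. In the second case, multiplying by $z_t$ and passing to the limit gives $\deg P=d$. Both are impossible.

So the polynomials of degree exactly $d$ with simple zeros form a nonempty open part of the submanifold. Let $p$ be one of them.

*Step 4. Identifying the components.* The rational map $T_p$ is nonconstant and has superattracting fixed points, so its degree is at least two. Consider one pair $(\theta,k)$.

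By (2.6) with $\ell=0$, the map $\mathrm{id}+u$ embeds an annulus on which $T_p^k$ is conjugate to the rotation by $\theta$. This annulus lies in a periodic Fatou component $A$. Its orbits do not converge to a cycle, so $A$ is a Siegel disc or a Herman ring.

Let $\gamma_0$ be the core curve of the annulus, and let $\gamma_j=T_p^j(\gamma_0)$. Since $T_p^k$ is injective on $\gamma_0$, the curves $\gamma_0,\dots,\gamma_{k-1}$ are Jordan curves. They are homotopic, within the collars, to the curves in (2.8). Thus they lie outside one another, and $T_p:\gamma_0\to\gamma_1$ reverses orientation.

Let $j$ be the period of $A$, which divides $k$. An irrational rotation and its powers have the same orbit closures. Hence $\gamma_j=\gamma_0$, and $j=k$. In particular, the $k$ curves lie in $k$ different components.

Suppose that these components were Siegel discs. Each curve would bound an invariant subdisc of its own component. This subdisc contains none of the other curves, so it would be the inside of the curve. Then $T_p$ would map the inside of $\gamma_0$ conformally onto the inside of $\gamma_1$, preserving orientation. This is a contradiction. Therefore $A$ is a Herman ring of period $k$ and rotation number $\theta$.

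Finally, suppose that $A$ contained a curve $\gamma'$ from another of the $q$ models. Both $\gamma_0$ and $\gamma'$ would be invariant circles of $A$. The annulus between them on the sphere would then lie in $A$. But that annulus contains $\gamma_1$, which is not in $A$. So the $q$ cycles are distinct. □

**Remark 2.6.** For these polynomials, (NTM) has a nonempty open set of starting points whose iterates are well defined and bounded, and accumulate exactly on $k_i$ disjoint analytic closed curves. Each curve separates the Julia set. By [16], (NM) has no such rotation domain for any polynomial.

**Remark 2.7.** The proof of Theorem 2.5 used only the following properties of the method:

1. It is a rational expression in $z$ and in finitely many successively computed values of $f$ and its derivatives. It commutes with translations, and simple zeros are superattracting fixed points.
2. It has an inverter. Here "regular" means that all evaluation points lie in the domain of $f$ and no denominator vanishes.
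3. Lemma 2.3 holds for it whenever $g_0$ has no fixed point in $\overline\Lambda$.

## 3. APPLICATIONS

In each of the following examples, the full conclusion of Theorem 2.5 holds for the method named. The rotation numbers are again Diophantine, the periods are at least four, and $d_0$ may depend on the method. Property 1 of Remark 2.7 is standard in every case.

**Example 3.1 (frozen derivative, $m\ge3$ steps).** The method sends $z$ to $y_m$, where

$$y_0=z,\qquad y_{j+1}=y_j-\frac{f(y_j)}{f'(z)}. \tag{3.1}$$

In Lemma 2.3, use the discs $U+ja$ for $0\le j\le m-1$. For $z\in U$ and $\varepsilon>0$, put

$$f_\lambda(z+ja)=\varepsilon e^{-z/a}\quad(j\le m-2),$$

$$f_\lambda(z+(m-1)a)=\varepsilon e^{-z/a}\,\frac{g_\lambda(z)-z-(m-1)a}{a}.$$

Then $y_j=z+ja$ for $j<m$, and $y_m=g_\lambda(z)$, whatever the value of $\varepsilon$.

Keep the inverters of (NTM). For $z$ in a thin collar of $\partial\Omega_i$, the point $y_2=T_f(z)$ lies in a compact subset of the neighborhood $U$ of $\overline{\Lambda}_i$. There $f_\lambda=O(\varepsilon)$. So $y_3,\dots,y_m$ stay in $U$, and $y_m=T_f(z)+O(\varepsilon)$ uniformly in $\lambda$.

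For small $\varepsilon$, the method (3.1) is therefore arbitrarily close to the model map on all collars. Step 2 of the proof needs only this closeness, and Steps 3 and 4 are unchanged.

**Example 3.2 (König's methods of order $n\ge3$).** These methods [3] iterate

$$K_f(z)=z+(n-1)\frac{\phi(z)}{\phi'(z)},\qquad \phi=(1/f)^{(n-2)}. \tag{3.2}$$

The case $n=3$ is Halley's method.

Every $\phi$ holomorphic near a closed analytic disc comes from a zero-free $f$. Indeed, take $f=1/(A+\Phi)$, where $\Phi$ is an $(n-2)$-fold primitive of $\phi$ and $A$ is a large constant. This is where $n\ge3$ is needed. Property 3 follows on choosing

$$\phi=\exp\int\frac{(n-1)\,dz}{g_\lambda(z)-z}.$$

For property 2, take $\phi=z(1-z)^{-n}$. Then $K_f(z)=nz/(1+(n-1)z)$. In the coordinate $w=1-1/z$, this map is $w\mapsto w/n$. The sets

$$V=\{|w|>3/2\},\qquad \Omega=\{|w|>2\},\qquad \Lambda=\{|w|<2/n\}$$

are bounded round discs in the $z$-plane. The map $K_f$ sends $\Omega$ onto the outside of $\Lambda$, so these sets give an inverter.

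**Example 3.3 (Chebyshev–Halley methods, $\alpha\in\mathbb C\setminus\{0\}$).** With $u=f/f'$, these methods iterate

$$C_f(z)=z-u\,H(1-u'),\qquad H(L)=1+\frac{L}{2(1-\alpha L)}. \tag{3.3}$$

The case $\alpha=1/2$ is Halley's method, so assume $\alpha\ne0,1/2$. Then $H$ is a Möbius map with the finite pole $1/\alpha$ and the finite zero $L_0=2/(2\alpha-1)$. Every zero-free holomorphic $u$ on a disc comes from the zero-free function $f=\exp\int dz/u$.

For property 3, put $u=A+v$ and solve

$$v'=1-H^{-1}\left(\frac{z-g_\lambda(z)}{A+v}\right),\qquad v(z_0)=0,$$

on a slightly larger analytic disc, with $z_0\in\Lambda$. For large $A$, the corresponding integral operator is a contraction on the unit ball about $(1-L_0)(z-z_0)$ in the bounded holomorphic functions. Its fixed point is holomorphic in $\lambda$ and gives $C_f=g_\lambda$.

For property 2, fix $R>\max(1/|\alpha|,|L_0|)$, and take

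$$V=\{|z|<2R\},\qquad \Omega=\{|z|<R\},\qquad u=A+z-z^2/2.$$

As $A\to\infty$, we have $C_f/A\to-H$ near $\partial\Omega$. The map $H$ sends $\partial\Omega$, reversing orientation, onto the boundary of a closed round disc that omits $0$. For large $A$, the curve $C_f(\partial\Omega)$ therefore bounds an analytic disc far from $V$. This is an inverter.

## CONCLUSION

Reusing a derivative once changes more than the size of the ball of convergence. For suitable polynomials with simple zeros, (NTM) has Herman rings, the one type of periodic Fatou component that (NM) never has for a polynomial. Every Diophantine rotation number and every period at least four occurs, and the same is true for the methods of Section 3. The construction gives no numerical value for $d_0$. It does not decide the periods one, two and three, nor the case $\alpha=0$ of (3.3), which is Chebyshev's method.
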